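\documentclass[aps,prx,11pt,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Deph}{\mathcal D}
\newcommand{\EE}{\mathbb E}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\wf}{w_{\mathrm{form}}}
\newcommand{\wdi}{w_{\mathrm{dist}}}

\begin{document}

\title{Exact Trade-off between Work and the Size of the Coherence Source
for Ergodic States of Nonresonant Quantum Spin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sagawa et al.\ proved that ergodic states of a quantum spin system with a local,
translation-invariant Hamiltonian are reversibly interconvertible by thermal
operations, given a source of coherence whose energy range is sublinear in the
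number $n$ of sites. Their source has infinite dimension. We determine how far
this dimension can be lowered. Let the state have energy density $u$ and entropy
rate $s$, and let the source consist of $e^{\kappa n+o(n)}$ qubits. First, we
show that $\kappa=s$ always suffices for reversibility. Second, suppose that
$\kappa<s$, that the populated energy levels are nondegenerate and rationally
independent, and that the state does not approach its time average in trace
distance. We prove that the work of formation per site at temperature $T$ is then
exactly $u-T\kappa$, rather than $u-Ts$, and that the distillable work per site
is the same as with no source at all. Under these assumptions, reversible
conversion between the Gibbs state and a state of positive entropy rate needs a
source whose dimension is doubly exponential in $n$. The assumptions hold for
explicit product states on an Ising ladder, and for every nonstationary ergodic
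state of almost every translation-invariant nearest-neighbor qubit chain with
open boundaries.
\end{abstract}

\maketitle

\section{Introduction}

A thermodynamic potential exists when the work needed to prepare a state can be
recovered by undoing the preparation~\cite{LY}. The resource theory of thermal
operations turns this into a precise question about quantum
systems~\cite{HO,AbergWork,BHORS}. Thermal operations commute with time
evolution, so they cannot create superpositions of different energies or use the
free energy stored in them~\cite{LJR,KLOJ}. The usual remedy is an auxiliary
source of coherence, which acts as a clock~\cite{BHORS,AbergCat}. The resulting
theory is convincing to the extent that this source is small. For independent and
identically distributed systems, one uses sources with sublinear energy range
and polynomially many levels~\cite{BHORS,Gour}. Such a source fits into
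$O(\log n)$ qubits.

Sagawa, Faist, Kato, Matsumoto, Nagaoka and Brand\~ao extended reversibility to
ergodic states of interacting spin systems~\cite{SFKMNB,FSKNB}. Their source
again has energy range $o(n)$. Its dimension, however, is left unrestricted, and
their proof uses a particle on an interval. They describe the energy range as a
crude measure and suggest examining their processes with a finer one. Recent
work extraction protocols for spin chains use the larger class of
Gibbs-preserving maps, and have been implemented by thermal operations when the
Hamiltonian has no interactions~\cite{MWT}.

Lower bounds on coherence sources are known for other tasks. A bounded reference
cannot unlock all the work contained in coherence~\cite{KLOJ}, and an accurate
implementation of a gate that changes the energy needs large energy
fluctuations~\cite{TSS}. The closest result to ours is due to Castellano et
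al.~\cite{Castellano}. They bound the dimension of a source that implements a
unitary gate, with an exponent that grows with the number of incommensurate
energy gaps. Their bound concerns the worst case over all inputs, for a fixed
system and vanishing error. State conversion is an easier task, since the
process need only act correctly on one known state.

In this work we find the optimal work rates of state conversion as functions of
the dimension of the source.

\paragraph{Main result}
Consider a translation-invariant ergodic state with energy density $u$ and
entropy rate $s$, for a translation-invariant Hamiltonian of finite range on
$\mathbb Z^d$. Allow a source of $e^{\kappa n+o(n)}$ qubits with energy range
$o(n)$. Assume that the populated levels are nondegenerate and rationally
independent (\emph{nonresonance}), and that the state does not approach its time
average in trace distance (\emph{coherence}). Then the optimal rates of formation
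and of work distillation are
\begin{equation}\label{eq:main}
 \wf(\kappa)=u-T\min\{\kappa,s\},\qquad
 \wdi(\kappa)=\begin{cases}w_0,&0\le\kappa<s,\\ u-Ts,&\kappa\ge s,\end{cases}
\end{equation}
where $w_0\le u-Ts$ is the rate attainable with no source
(Theorem~\ref{thm:main}). The two rates agree exactly when $\kappa\ge s$. Thus,
for such a state with $s>0$, reversibility takes a source of exponentially many
\emph{qubits}, although its energy range is negligible. With polynomially many
qubits, the entropy term drops out of the work of formation altogether.

The proof has two steps. First, we construct a finite source by random sampling
of the energy levels (Theorem~\ref{thm:ach}). This needs no assumption on the
spectrum. Second, we prove matching one-shot bounds for rationally independent
levels (Theorems~\ref{thm:dist} and~\ref{thm:form}).

Nonresonance is the expected behavior of a generic Hamiltonian. Related spectral
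conditions are studied in Refs.~\cite{KLW,HH,RB}, and Lee, Pilatowsky-Cameo and
Choi establish spectral ergodicity for generic local Hamiltonians~\cite{LPC}. To
make our examples unconditional, we verify the hypothesis directly for the
one-dimensional models that we use. One of them is an Ising ladder on which
$\wdi$ provably jumps at $\kappa=s$ (Theorem~\ref{thm:ex}).

\paragraph{Structure of the paper}
Section~\ref{sec:pre} fixes the framework. Section~\ref{sec:ach} constructs the
source, and Section~\ref{sec:conv} proves the lower bounds.
Section~\ref{sec:asy} takes the thermodynamic limit and gives the examples.
Section~\ref{sec:disc} discusses the scope of the results. The spectral
computation for the examples is in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

The temperature $T=1/\beta>0$ is fixed. Systems and sources have finite
dimension, and $\|\cdot\|$ is the operator norm. For subnormalized states we use
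the distance
$D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1+\frac12|\tr\rho-\tr\sigma|$. Given a
Hamiltonian $H=\sum_EE\,\Pi_E$, the time average of $\rho$ is
$\Deph\rho=\sum_E\Pi_E\rho\Pi_E$. We write $S_1$ for the von Neumann entropy and
the relative entropy. The projector onto a unit vector $\ket\zeta$ is written
$\zeta$.

\subsection{Thermal operations with a source of finite size}

We follow Definitions~3 and 5--7 of Ref.~\cite{SFKMNB}. A \emph{thermal
operation} from $S$ to $S'$ is a map
$X\mapsto\tr_B[V(X\otimes\gamma_B)V^\dagger]$, or a limit of such maps. Here
$\gamma_B$ is a Gibbs state and $V:SB\to S'B$ is a partial isometry that
intertwines the total Hamiltonians. A finite mixture of thermal operations is a
thermal operation, because the bath can hold the random choice. In particular,
$\Deph$ is one.

\begin{definition}[Assisted process and its size]
A \emph{$(w,\eta)$-assisted process} from $S$ to $S'$ is a map
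\begin{equation}
 \Phi(X)=\bra{E',\zeta'}\,\tilde\Phi\bigl(X\otimes\ket E\!\bra E\otimes\zeta\bigr)\ket{E',\zeta'},
\end{equation}
where $\tilde\Phi$ is a thermal operation from $SWC$ to $S'W'C'$. The battery
states $\ket E_W,\ket{E'}_{W'}$ are energy eigenstates with $E-E'=w$. The source
states $\ket\zeta_C,\ket{\zeta'}_{C'}$ are arbitrary unit vectors, and
$\|H_C\|,\|H_{C'}\|\le\eta$. The process has \emph{size} $k\ge1$ if
$\dim C,\dim C'\le2^k$.
\end{definition}

The size is the only addition to the framework of Ref.~\cite{SFKMNB}. The
\emph{trivial system} is $\mathbb C$ with zero Hamiltonian and state $1$. A process
\emph{forms} $\rho$ with error $\varepsilon$ if $D(\Phi(1),\rho)\le\varepsilon$.
It \emph{distills} the work $-w$ from $\rho$ with error $\varepsilon$ if its
output system is trivial and $\Phi(\rho)\ge1-\varepsilon$. A sequence of
processes is \emph{asymptotic} if $w_n/n$ converges, $\eta_n=o(n)$, and the
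errors tend to zero.

Let $S_0^\varepsilon(\rho\|\sigma)$ be the maximum of $-\ln\tr[P_\tau\sigma]$
over subnormalized states $\tau$ with $D(\tau,\rho)\le\varepsilon$, where
$P_\tau$ is the support projector. For sequences, put
\begin{equation}
 \underline S(\{\rho_n\}\|\{\sigma_n\})
 =\lim_{\varepsilon\to0}\liminf_{n\to\infty}\tfrac1nS_0^\varepsilon(\rho_n\|\sigma_n).
\end{equation}
We use the following facts from Ref.~\cite{SFKMNB}. The third is due to
Refs.~\cite{HO,AbergWork}.
\begin{enumerate}
\item[(F1)] (Lemma~1.) Thermal operations satisfy
$\tilde\Phi(e^{-\beta H})\le e^{-\beta H'}$.
\item[(F2)] (Proposition~14.) Under composition, $w$, $\eta$ and the errors add.
Extra work can always be spent. Without a source, the Gibbs state of $H$ can be
formed with work $-T\ln\tr e^{-\beta H}$, and the same work can be distilled from
it.
\item[(F3)] (Proposition~15.) Let $[\rho,H]=0$. Without a source, one can distill
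$TS_0^\varepsilon(\rho\|e^{-\beta H})$ from $\rho$ with error $\varepsilon$. If
$\rho\le c\,e^{-\beta H}$, one can form $\rho$ without a source, with work
$T\ln c$.
\item[(F4)] (Proposition~5.) An asymptotic process distills work from a sequence
$\{\rho_n\}$ at a rate of at most
$T\underline S(\{\rho_n\}\|\{e^{-\beta H_n}\})$.
\end{enumerate}

Our one-shot lower bounds use only the following properties of a process.

\begin{lemma}\label{lem:struct}
Every $(w,\eta)$-assisted process has the form
$\Phi(X)=\bra{\zeta'}\mathcal E(X\otimes\zeta)\ket{\zeta'}$. The map
$\mathcal E:SC\to S'C'$ is completely positive, does not increase the trace,
commutes with time evolution, and satisfies
\begin{equation}\label{eq:gibbs}
 \mathcal E(e^{-\beta H}\otimes I_C)\le e^{\beta(w+2\eta)}\,e^{-\beta H'}\otimes I_{C'}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\mathcal E(Y)=\bra{E'}\tilde\Phi(Y\otimes\ket E\!\bra E)\ket{E'}$. It
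commutes with time evolution because $V$ conserves energy and the bath and
battery states are stationary. Inequality~\eqref{eq:gibbs} follows from (F1) and
the bounds $\ket E\!\bra E\le e^{\beta E}e^{-\beta H_W}$,
$I_C\le e^{\beta\eta}e^{-\beta H_C}$ and
$e^{-\beta H_{C'}}\le e^{\beta\eta}I_{C'}$.
\end{proof}

\subsection{Ergodic states}

Let $\{h_X\}$ be a translation-invariant interaction of finite range on
$\mathbb Z^d$. For the cube $\Lambda$ of $n$ sites centered at the origin, put
$H_n=\sum_{X\subset\Lambda}h_X$. This includes the truncated Hamiltonians of
Ref.~\cite{SFKMNB}. Let $\widehat P=\{\rho_n\}$ be the marginals of a
translation-invariant ergodic state, and let
\begin{equation}
 u=\lim_{n\to\infty}\tfrac1n\tr[\rho_nH_n],\qquad
 s=\lim_{n\to\infty}\tfrac1nS_1(\rho_n).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $\Pi_n'$ be spectral projectors of $H_n$ with $\tr[\Pi_n'\rho_n]\to1$. There
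are states $\tilde\rho_n$ with $D(\tilde\rho_n,\rho_n)\to0$ such that
\begin{equation}\label{eq:smooth}
 \operatorname{rank}\tilde\rho_n=e^{ns+o(n)},\qquad\|\tilde\rho_n\|=e^{-ns+o(n)}.
\end{equation}
They are supported in the range of $\Pi'_n$ and in an energy window
$[E_n^-,E_n^-+\Delta_n]$, where $E_n^-=nu+o(n)$ and $\Delta_n=o(n)$ is a positive
integer.
\end{lemma}

\begin{proof}
The quantum Shannon--McMillan theorem~\cite{BKSS} gives projectors $P_n$ with
$\tr[P_n\rho_n]\to1$, $\tr P_n\le e^{ns+o(n)}$ and
$\|P_n\rho_nP_n\|\le e^{-ns+o(n)}$. By ergodicity, the variance of $H_n/n$ tends
to zero. Hence there are windows of the stated form whose probability tends to
one. Let $\Pi_n$ be the product of $\Pi'_n$ and the projector onto the window, and
normalize $\Pi_nP_n\rho_nP_n\Pi_n$ to obtain $\tilde\rho_n$. The gentle
measurement lemma gives $D(\tilde\rho_n,\rho_n)\to0$. The upper bounds
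in~\eqref{eq:smooth} are immediate. The lower bounds follow because the rank times
the norm of a state is at least one.
\end{proof}

\section{State conversion with a source of finite size}\label{sec:ach}

In this section the Hamiltonian is arbitrary. We first state the one-shot result.

\begin{theorem}\label{thm:ach}
Let $\rho$ have rank $R$ and be supported in a window $[E_0,E_0+\Delta]$, where
$\Delta$ is a positive integer. Let $N$ be the number of distinct eigenvalues of
$H$ in the window. Fix $0<\varepsilon<1$, and put $R'=\lfloor1/\|\rho\|\rfloor$
and $L=\lceil2\Delta/\varepsilon\rceil$. Each of the following tasks can be done
with error at most $2\sqrt{2\varepsilon}$, with $\eta=L$, and with
$\dim C,\dim C'\le LN^m$.
\begin{enumerate}
\item[(a)] Distilling the work $E_0-T\ln R$ from $\rho$, where
$m=\lceil R/\varepsilon\rceil$.
\item[(b)] Forming $\rho$ with work $E_0-T\ln M$, for any integer $1\le M\le R'$,
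where $m=\lceil2MR/(R'\varepsilon)\rceil$.
\end{enumerate}
\end{theorem}

\subsection{A source made of sampled energies}

We move states between $S$ and a register whose Hamiltonian is trivial. A ladder,
as in Ref.~\cite{AbergCat}, supplies the integer part of the energy. The
fractional part is hidden in a sum of $m$ random energies. We work in one energy
sector at a time, as is usual in the theory of asymmetry~\cite{MS}. The choice of
sampling distribution below is the one used in leverage score
sampling~\cite{DMM}.

\begin{lemma}\label{lem:transfer}
Let $p$ be a probability distribution on at most $N$ eigenvalues of $H$ in
$[0,\Delta]$, and let $m\ge1$ and $L>\Delta\ge1$ be integers. There is a source
$(C,\zeta,C',\zeta')$ that depends only on $p,m,L$, has dimensions at most $LN^m$
and energies in $[0,L]$, and has the following property.

Let $A$ be a system with zero Hamiltonian, and let $J:A\to S$ be an isometry with
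$\Pi_EJ=0$ whenever $p(E)=0$. Then there is an energy-conserving partial isometry
$V:AC\to SC'$ such that $W_J=\bra{\zeta'}V\ket\zeta$ satisfies
\begin{equation}\label{eq:transfer}
 J^\dagger W_J\ \ge\ \Bigl(1-\frac\Delta L\Bigr)I
 -\frac1{2m}\sum_{E:\,p(E)>0}\frac{(J^\dagger\Pi_EJ)^2}{p(E)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_m$ be independent with law $p$, and let $U$ be independent of
them and uniform on $\{0,\dots,L-1\}$. Let $f$ and $f'$ be the fractional parts of
$E_1+\dots+E_m$ and $E_1+\dots+E_{m-1}$. Let $\mu$ and $\mu'$ be the laws of $U+f$
and $U+f'$. Give $C$ one level $\ket x$ of energy $x$ for each $x$ in the support
of $\mu$, and put $\ket\zeta=\sum_x\sqrt{\mu(x)}\ket x$. Define $C'$ and
$\ket{\zeta'}$ from $\mu'$ in the same way.

The component of $J\otimes\ket{\zeta'}$ with total energy $x$ is
\begin{equation}
 K_x=\sum_E\sqrt{\mu'(x-E)}\;\Pi_EJ\otimes\ket{x-E}.
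\end{equation}
Put $G_x=K_x^\dagger K_x$, and take the polar decomposition $K_x=V_x\sqrt{G_x}$.
The ranges of the $V_x$ lie in different energy eigenspaces. Therefore
$V=\sum_{x:\,\mu(x)>0}V_x\otimes\bra x$ is an energy-conserving partial isometry,
and
\begin{equation}\label{eq:sumG}
 J^\dagger W_J=\sum_x\sqrt{\mu(x)}\,K_x^\dagger V_x=\sum_x\sqrt{\mu(x)G_x}.
\end{equation}

Put $B_E=J^\dagger\Pi_EJ/p(E)$ and $\bar B=\frac1m\sum_{a=1}^mB_{E_a}$. Then
$\EE\bar B=I$, and
\begin{equation}
 G_x=\EE\bigl[B_{E_m}\mathbf 1\{U+f'+E_m=x\}\bigr].
\end{equation}
We have $f'+E_m=f+c$, where $c\in\{0,\dots,\Delta\}$ is determined by
$E_1,\dots,E_m$. Consider $x=l+\varphi$, where $\varphi$ is a possible value of $f$
and $l$ is an integer with $\Delta\le l\le L-1$. The event $U=l-c$ has probability
$1/L$ for every value of $c$. Since $f$ is symmetric in the samples, this gives
\begin{equation}
 G_x=\tfrac1L\,\EE\bigl[B_{E_m}\mathbf 1\{f=\varphi\}\bigr]
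 =\mu(x)\,\EE[\bar B\mid f=\varphi].
\end{equation}
Keep only these $x$ in~\eqref{eq:sumG}. Operator concavity of the square root
yields $J^\dagger W_J\ge(1-\Delta/L)\,\EE\sqrt{\bar B}$. Finally,
$\sqrt b\ge\frac12(1+b)-\frac12(b-1)^2$ for $b\ge0$, and
$\EE(\bar B-I)^2\le\frac1m\EE B_{E_1}^2$ by independence. This
proves~\eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ach}}

\begin{proof}
Give $A$ the Hamiltonian $E_0I$ and apply Lemma~\ref{lem:transfer} to $H-E_0$. Let
$P$ be the support projector of $\rho$, and choose $p(E)=\tr[P\Pi_E]/R$. The
partial isometry $V$ defines the $(0,L)$-assisted process
$X\mapsto W_JXW_J^\dagger$. Its adjoint defines $X\mapsto W_J^\dagger XW_J$, with
the roles of $\zeta$ and $\zeta'$ exchanged.

Suppose that a state $\xi$ on $A$ satisfies $\tr[\xi J^\dagger W_J]=1-\delta$.
Since $W_J$ is a contraction, both $\|(W_J-J)\xi^{1/2}\|_2^2$ and
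$\|(W_J^\dagger J-I)\xi^{1/2}\|_2^2$ are at most $2\delta$. By the Cauchy--Schwarz
inequality, the two processes convert $\xi$ into $J\xi J^\dagger$, and
$J\xi J^\dagger$ into $\xi$, each with trace-norm error at most $2\sqrt{2\delta}$.

\emph{Distillation.} Let $\dim A=R$ and $JJ^\dagger=P$. Since
$\|J^\dagger\Pi_EJ\|\le Rp(E)$, the sum in~\eqref{eq:transfer} is at most $RI$.
Hence $J^\dagger W_J\ge(1-\varepsilon)I$. Move $\rho$ to $A$, replace the state of
$A$ by its Gibbs state $I/R$, and distill $E_0-T\ln R$ by (F2).

\emph{Formation.} The eigenvalues of $\rho$ are at most $1/R'$. The probability
vectors with this property form a polytope whose vertices are uniform on $R'$
points. Thus $\rho=\sum_bq_bP_b/R'$ for some probabilities $q_b$ and projectors
$P_b\le P$ of rank $R'$. Put $p_b(E)=\tr[P_b\Pi_E]/R'$, so that
$p_b(E)\le(R/R')\,p(E)$.

Let $\dim A=M$. Choose $b$ with probability $q_b$, and then choose a Haar-random
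isometry $J$ from $A$ into the range of $P_b$. Then $\EE[JJ^\dagger/M]=\rho$. Given
$b$, each column $v_a$ of $J$ is a uniformly random unit vector in that range. With
$Y=P_b\Pi_EP_b$, its second moment is
\begin{equation}
 \EE\bigl[\bra{v_a}\Pi_E\ket{v_a}^2\bigm|b\bigr]
 =\frac{(\tr Y)^2+\tr Y^2}{R'(R'+1)}\le2p_b(E)^2.
\end{equation}
Also
$\tr[(J^\dagger\Pi_EJ)^2]\le(\tr[J^\dagger\Pi_EJ])^2\le M\sum_a\bra{v_a}\Pi_E\ket{v_a}^2$.
It follows that
\begin{equation}\label{eq:var}
 \EE\sum_E\frac{\tr[(J^\dagger\Pi_EJ)^2]}{M\,p(E)}\le\frac{2MR}{R'}.
\end{equation}
By Carath\'eodory's theorem, we may replace the law of $J$ by a finitely supported
law that preserves both $\EE[JJ^\dagger]$ and~\eqref{eq:var}.

Form the Gibbs state $\xi=I/M$ on $A$ with work $E_0-T\ln M$. Then apply the
partial isometry that belongs to a random $J$. The source does not depend on $J$,
so this mixture is an assisted process. By~\eqref{eq:transfer} and~\eqref{eq:var},
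the mean of $\delta=1-\tr[\xi J^\dagger W_J]$ is at most $\varepsilon$. The error
is therefore at most $\EE\,2\sqrt{2\delta}\le2\sqrt{2\varepsilon}$.
\end{proof}

\section{Lower bounds for rationally independent levels}\label{sec:conv}

Call a set of eigenvalues of $H$ \emph{independent} if each of them is simple and
they are linearly independent over $\mathbb Q$. The first bound says that a small
source cannot tell a highly mixed state from its time average.

\begin{theorem}\label{thm:dist}
Let $\rho$ be a state supported on an independent set of levels. Every assisted
process $\Phi$ of size $k$ from $S$ to the trivial system satisfies
\begin{equation}
 |\Phi(\rho)-\Phi(\Deph\rho)|\le2\,\bigl(k\|\rho\|\bigr)^{1/4}.
\end{equation}
\end{theorem}

The second bound says that a process which saves much more work than $T\ln k$ can
form only states that are close to their time averages.

\begin{theorem}\label{thm:form}
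Let $\Pi$ project onto an independent set of levels, all of energy at least $E_0$.
Let $\Phi$ be a $(w,\eta)$-assisted process of size $k$ from the trivial system to
$S$. Put $\sigma=\Pi\Phi(1)\Pi$, $\varepsilon=1-\tr\sigma$ and
$M=e^{\beta(E_0-w-2\eta)}$. Then
\begin{equation}
 \|\sigma-\Deph\sigma\|_1\le4\Bigl(\varepsilon+2\sqrt{k/M}\Bigr)^{1/2}.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:dist}}

We first show that many copies of $\rho$ remain almost uncorrelated when they are
averaged over a common time.

\begin{lemma}\label{lem:copies}
Let $\rho$ be supported on an independent set of levels, and let $\omega_t$ be the
time average of $\rho^{\otimes t}$ under the total Hamiltonian of $t$ copies. Then
\begin{equation}
 S_1\bigl(\omega_t\,\big\|\,(\Deph\rho)^{\otimes t}\bigr)\le\tfrac12\,t(t-1)\|\rho\|.
\end{equation}
\end{lemma}

\begin{proof}
Work in the energy eigenbasis, restricted to the levels with $p_i=\rho_{ii}>0$.
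Define the matrix $Q_{ij}=|\rho_{ij}|^2/\sqrt{p_ip_j}$. It is positive
semidefinite by the Schur product theorem, and $\tr Q=1$. It is similar to the
nonnegative matrix with entries $|\rho_{ij}|^2/p_i$, whose row sums are
$(\rho^2)_{ii}/\rho_{ii}\le\|\rho\|$. Hence $\|Q\|\le\|\rho\|$, and
$\tr Q^l\le\|\rho\|^{l-1}$ for $l\ge1$.

By independence, two strings $\mathbf i,\mathbf j$ of $t$ levels have the same
total energy exactly when one is a rearrangement of the other. For such pairs
$(\omega_t)_{\mathbf{ij}}=\prod_a\rho_{i_aj_a}$, and all other entries vanish. Put
$\tau=(\Deph\rho)^{\otimes t}$. Summing over the permutations $\pi$ of
$\{1,\dots,t\}$, we obtain
\begin{align}
 \tr[\omega_t\tau^{-1/2}\omega_t\tau^{-1/2}]
 &\le\sum_\pi\sum_{\mathbf i}\prod_{a=1}^tQ_{i_ai_{\pi(a)}}
 =\sum_\pi\ \prod_{\text{cycles }c\text{ of }\pi}\tr Q^{|c|}\nonumber\\
 &\le\sum_\pi\|\rho\|^{\,t-\#\text{cycles}(\pi)}
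 =\prod_{a=0}^{t-1}\bigl(1+a\|\rho\|\bigr).
\end{align}
The logarithm of the left side is the sandwiched R\'enyi divergence of order two,
which is at least $S_1(\omega_t\|\tau)$~\cite{MDSFT}. Now use $\ln(1+x)\le x$.
\end{proof}

The projection onto $\zeta'$ does not commute with time evolution. We replace it by
a swap test~\cite{BCWW} against a spare copy of $\zeta'$, which does. We then share
the source among many copies of the system, in the spirit of the bound on quantum
random access codes~\cite{Nayak}.

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Let $C''$ be a copy of $C'$ with the same Hamiltonian, and let $F$ swap the two.
Put $K=CC''$, with the state $\xi=\zeta\otimes\zeta'$. With $\mathcal E$ from
Lemma~\ref{lem:struct}, define $O=(\mathcal E^\dagger\otimes\mathrm{id}_{C''})(F)$
on $SK$. Then
\begin{equation}
 \Phi(X)=\tr[O\,(X\otimes\xi)],\qquad-I\le O\le I.
\end{equation}
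Since $F$ commutes with $H_{C'}+H_{C''}$, the operator $O$ commutes with the total
Hamiltonian of $SK$.

Let $\omega_{SK}$ be the time average of $\rho\otimes\xi$. The time average of
$\Deph\rho\otimes\xi$ is the product $\omega_S\otimes\omega_K$ of its marginals.
Writing $I(S:K)$ for the mutual information of $\omega_{SK}$, Pinsker's inequality
gives
\begin{equation}\label{eq:pinsker}
 |\Phi(\rho)-\Phi(\Deph\rho)|\le\|\omega_{SK}-\omega_S\otimes\omega_K\|_1\le\sqrt{2I(S:K)}.
\end{equation}

Consider now the time average of $\rho^{\otimes t}\otimes\xi$ on $S^tK$. Its
marginal on any one copy of $S$ together with $K$ is $\omega_{SK}$. Strong
subadditivity gives $S_1(S^t|K)\le tS_1(S|K)$, which rearranges to
\begin{equation}
 t\,I(S:K)\le I(S^t:K)+S_1\bigl(\omega_t\,\big\|\,(\Deph\rho)^{\otimes t}\bigr).
\end{equation}
The state is separable between $S^t$ and $K$, so $I(S^t:K)\le\ln\dim K\le2k$. By
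Lemma~\ref{lem:copies},
\begin{equation}
 I(S:K)\le\frac{2k}t+\frac{(t-1)\|\rho\|}2.
\end{equation}
For $t=\lceil2\sqrt{k/\|\rho\|}\,\rceil$ the right side is at most
$2\sqrt{k\|\rho\|}$. Insert this in~\eqref{eq:pinsker}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:form}}

To create coherence between levels $E_i$ and $E_j$, the source must contain two
energies that differ by $E_i-E_j$. The next lemma limits how many such pairs a set
of $2^k$ energies can offer. Its proof is the halving argument of online
learning~\cite{Littlestone}.

\begin{lemma}\label{lem:halving}
Let $E_1,\dots,E_N$ be linearly independent over $\mathbb Q$, and let
$\mathcal X\subset\mathbb R$ have at most $2^k$ elements. One can assign to each
$x\in\mathcal X$ a set $\mathcal L(x)\subset\{1,\dots,N\}$ with
$|\mathcal L(x)|\le k$, such that for $x,x'\in\mathcal X$ and $i\ne j$,
\begin{equation}
 x-x'=E_i-E_j\quad\Longrightarrow\quad\min\{i,j\}\in\mathcal L(x)\cup\mathcal L(x').
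\end{equation}
\end{lemma}

\begin{proof}
On the rational span of $\mathcal X$ and the $E_i$, choose $\mathbb Q$-linear
functionals $\pi_l$ with $\pi_l(E_i)=\delta_{li}$. Let $\mathcal X_m(x)$ consist of
the elements of $\mathcal X$ on which $\pi_1,\dots,\pi_m$ take the same values as
on $x$. Define
\begin{equation}
 \mathcal L(x)=\bigl\{m:\ |\mathcal X_m(x)|\le\tfrac12|\mathcal X_{m-1}(x)|\bigr\}.
\end{equation}
The sets $\mathcal X_m(x)$ decrease from $\mathcal X_0(x)=\mathcal X$ and all
contain $x$. Hence $|\mathcal L(x)|\le k$. If $x-x'=E_i-E_j$ and $m=\min\{i,j\}$,
then $\mathcal X_m(x)$ and $\mathcal X_m(x')$ are disjoint subsets of
$\mathcal X_{m-1}(x)=\mathcal X_{m-1}(x')$. One of them has at most half of its
elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:form}]
\emph{Amplitudes.} The map $\Pi\mathcal E(\cdot)\Pi$ from $C$ to $SC'$ commutes with
time evolution. Its Choi operator therefore commutes with the difference of the
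output and transposed input Hamiltonians. Diagonalizing both together gives Kraus
operators $K_\alpha$, each of which lowers the energy by a definite real number
$y_\alpha$. By Lemma~\ref{lem:struct},
\begin{equation}\label{eq:kraus}
 \sum_\alpha K_\alpha^\dagger K_\alpha\le I,\qquad\sum_\alpha K_\alpha K_\alpha^\dagger\le M^{-1}I.
\end{equation}
Put $\psi_\alpha=\bra{\zeta'}K_\alpha\ket\zeta$, so that
$\sigma=\sum_\alpha\psi_\alpha\psi_\alpha^\dagger$. Number the levels $E_i$ in the
range of $\Pi$ so that $p_i=\sigma_{ii}$ is nondecreasing in $i$.

Decompose the source states by energy, as
$\ket\zeta=\sum_{x\in\mathcal X}\sqrt{\mu(x)}\ket x$ and
$\ket{\zeta'}=\sum_z\sqrt{\mu'(z)}\ket z$. Here $\ket x$ and $\ket z$ are unit
eigenvectors of energies $x$ and $z$, and the weights are positive. Then
$|\mathcal X|\le2^k$. Set $\mu=0$ outside $\mathcal X$. To a triple $(\alpha,i,z)$
associate the input energy $x_{\alpha iz}=y_\alpha+E_i+z$ and the two amplitudes
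\begin{equation}
 a(\alpha,i,z)=\bra{i,z}K_\alpha\ket\zeta,\qquad
 b(\alpha,i,z)=\sqrt{\mu'(z)}\,\psi_\alpha(i).
\end{equation}
Since $\psi_\alpha(i)=\sum_z\sqrt{\mu'(z)}\,a(\alpha,i,z)$, the vector $b$ is an
orthogonal projection of $a$. Moreover $\|a\|_2\le1$ and $\|b\|_2^2=\tr\sigma$.
Hence $\|a-b\|_2^2\le\varepsilon$. Only the component of $\ket\zeta$ with energy
$x_{\alpha iz}$ contributes to $a(\alpha,i,z)$, so
\begin{equation}\label{eq:amp}
 |a(\alpha,i,z)|^2\le\mu(x_{\alpha iz})\,\bra{i,z}K_\alpha K_\alpha^\dagger\ket{i,z}.
\end{equation}

\emph{Using the work constraint.} Let $\theta=\sqrt{k/M}$. Call a triple
\emph{good} if
\begin{equation}\label{eq:good}
 \mu(x_{\alpha iz})\ge\theta M\,p_i\,\mu'(z),
\end{equation}
and \emph{bad} otherwise. By~\eqref{eq:amp} and~\eqref{eq:kraus}, the sum of
$|a|^2$ over the bad triples is at most $\theta\sum_{i,z}p_i\mu'(z)\le\theta$.
Consequently,
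\begin{equation}\label{eq:bad}
 \sum_{\text{bad}}|b|^2\le2\theta+2\varepsilon.
\end{equation}

\emph{Counting coherent pairs.} From here on, omit all $\alpha$ with
$\psi_\alpha=0$ and all $i$ with $p_i=0$. Define
\begin{equation}
 \nu(\alpha,i,j)=\frac{|\psi_\alpha(i)|^2|\psi_\alpha(j)|^2}{\|\psi_\alpha\|_2^2},\qquad
 \Gamma=\sum_\alpha\sum_{i\ne j}\sum_z\nu(\alpha,i,j)\,\mu'(z).
\end{equation}
The weight $\nu$ is symmetric in $i$ and $j$. It satisfies
$\sum_j\nu(\alpha,i,j)\mu'(z)=|b(\alpha,i,z)|^2$ and
$\sum_{\alpha,j}\nu(\alpha,i,j)=p_i$. By~\eqref{eq:bad}, the terms of $\Gamma$ in
which $(\alpha,i,z)$ or $(\alpha,j,z)$ is bad sum to at most
$4\theta+4\varepsilon$.

In every other term, $x_{\alpha iz}$ and $x_{\alpha jz}$ belong to $\mathcal X$ and
differ by $E_i-E_j$. By Lemma~\ref{lem:halving}, the index $m=\min\{i,j\}$ lies in
$\mathcal L(x_{\alpha iz})$ or in $\mathcal L(x_{\alpha jz})$. By symmetry, it
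suffices to bound the first case and double the result. Put
\begin{equation}
 q_m=\sum_{x:\,m\in\mathcal L(x)}\mu(x),\qquad\text{so that}\qquad\sum_mq_m\le k.
\end{equation}
Fix $\alpha,i,j$. The map $z\mapsto x_{\alpha iz}$ is injective, and $p_i\ge p_m$ by
our numbering. Thus~\eqref{eq:good} gives
\begin{equation}
 \sum_{\substack{z:\ (\alpha,i,z)\text{ good},\\ m\in\mathcal L(x_{\alpha iz})}}\mu'(z)
 \le\frac{q_m}{\theta Mp_m}\le\frac1{\theta M}\Bigl(\frac{q_i}{p_i}+\frac{q_j}{p_j}\Bigr).
\end{equation}
Summing against $\nu$ gives at most $2k/(\theta M)=2\theta$. Altogether,
$\Gamma\le4\varepsilon+8\theta$.

\emph{Conclusion.} For a unit vector $\psi$, the Fuchs--van de Graaf inequality
gives
\begin{equation}
 \|\psi\psi^\dagger-\Deph(\psi\psi^\dagger)\|_1\le2\Bigl(\sum_{i\ne j}|\psi(i)|^2|\psi(j)|^2\Bigr)^{1/2}.
\end{equation}
Apply this to each normalized $\psi_\alpha$, and sum with the weights
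$\|\psi_\alpha\|_2^2$, whose total is at most one. By the Cauchy--Schwarz
inequality, $\|\sigma-\Deph\sigma\|_1\le2\sqrt\Gamma$, which is the claim.
\end{proof}

\section{Optimal work rates for ergodic states}\label{sec:asy}

\subsection{The trade-off}

\begin{definition}[Work rates at size exponent $\kappa$]
Let $\kappa\ge0$, and consider asymptotic processes of sizes
$k_n\le e^{\kappa n+o(n)}$. The infimum of the work rates at which they form
$\widehat P$ is $\wf(\kappa)$. The supremum of the work rates that they distill
from $\widehat P$ is $\wdi(\kappa)$.
\end{definition}

By (F2), using the Gibbs state as the reference in place of the trivial system
shifts both rates by the equilibrium free energy density. We put
\begin{equation}
 w_0=T\,\underline S\bigl(\{\Deph\rho_n\}\,\big\|\,\{e^{-\beta H_n}\}\bigr).
\end{equation}
This is the optimal distillation rate without a source. Indeed, dephasing and (F3)
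attain it. Conversely, a distillation process without a source satisfies
$\Phi(\rho_n)=\Phi(\Deph\rho_n)$, so (F4) applies to the dephased states.

\begin{definition}[Nonresonance and coherence]
The sequence $\widehat P$ is \emph{nonresonant} if there are independent sets of
levels of $H_n$ whose probability in $\rho_n$ tends to one. It is \emph{coherent}
if $\limsup_nD(\rho_n,\Deph\rho_n)>0$.
\end{definition}

Call $\widehat P$ \emph{nonstationary} if $\lim_n\tr(\rho_n[H_n,A])\ne0$ for some
local observable $A$. A nonstationary state is coherent, because $[H_n,A]$ is a fixed
operator for large $n$ and has expectation zero in $\Deph\rho_n$.

\begin{theorem}\label{thm:main}
Let $\widehat P$ be translation invariant and ergodic, and let the Hamiltonian be
translation invariant and of finite range on $\mathbb Z^d$.
\begin{enumerate}
\item[(a)] If $\kappa\ge s$, or if $\widehat P$ is not coherent, then
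$\wf(\kappa)=\wdi(\kappa)=u-Ts$.
\item[(b)] If $0\le\kappa<s$ and $\widehat P$ is nonresonant and coherent, then
$\wf(\kappa)=u-T\kappa$ and $\wdi(\kappa)=w_0\le u-Ts$.
\end{enumerate}
In particular, for a nonresonant and coherent state the two rates agree if and only
if $\kappa\ge s$.
\end{theorem}

\begin{proof}
Take $\tilde\rho_n$ from Lemma~\ref{lem:smooth}. In the nonresonant case, let
$\Pi_n'$ project onto the independent levels. Otherwise let $\Pi_n'=I$. The lemma
implies
\begin{equation}\label{eq:flat}
 \tilde\rho_n\le e^{n(\beta u-s)+o(n)}e^{-\beta H_n},\qquad
 \tr[P_{\tilde\rho_n}e^{-\beta H_n}]\le e^{-n(\beta u-s)+o(n)}.
\end{equation}

\emph{The second law.} We first recover the bounds of Ref.~\cite{SFKMNB}.
By~\eqref{eq:gibbs}, a distillation process has
$\Phi_n(e^{-\beta H_n})\le e^{\beta(w_n+2\eta_n)}$, while
$\Phi_n(\tilde\rho_n)\to1$. A formation process has
$\Phi_n(1)\le e^{\beta(w_n+2\eta_n)}e^{-\beta H_n}$, while
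$\tr[P_{\tilde\rho_n}\Phi_n(1)]\to1$. With~\eqref{eq:flat}, these give
\begin{equation}\label{eq:second}
 w_0\le\wdi(\kappa)\le u-Ts\le\wf(\kappa)\qquad\text{for all }\kappa.
\end{equation}

\emph{Achievability.} Apply Theorem~\ref{thm:ach} to $\tilde\rho_n$ with
$\varepsilon=\sqrt{\Delta_n/n}$. Then $\varepsilon\to0$, $1/\varepsilon\le\sqrt n$
and $L=o(n)$. Also $\ln N=O(n)$, and both $R$ and $R'$ are $e^{ns+o(n)}$. Part~(a)
of that theorem distills at rate $u-Ts$ with size at most $e^{ns+o(n)}$. Part~(b),
with $M=\min\{R',\lceil e^{\kappa n}\rceil\}$, forms the state at rate
$u-T\min\{\kappa,s\}$ with size at most $e^{\kappa n+o(n)}$. This proves (a) for
$\kappa\ge s$, and the upper bound on $\wf$ in (b).

Suppose that $\widehat P$ is not coherent. Then
$D(\Deph\tilde\rho_n,\rho_n)\to0$, and $\Deph\tilde\rho_n$ obeys the first bound
in~\eqref{eq:flat}. So (F3) forms the state at rate $u-Ts$ without a source. Also
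$D(\tilde\rho_n,\Deph\rho_n)\to0$, so the second bound in~\eqref{eq:flat} gives
$w_0\ge u-Ts$. This completes (a).

\emph{Converse for distillation.} Under the assumptions of (b), we have
$k_n\|\tilde\rho_n\|\to0$. If $\Phi_n(\rho_n)\to1$, then Theorem~\ref{thm:dist}
gives $\Phi_n(\Deph\tilde\rho_n)\to1$, and hence $\Phi_n(\Deph\rho_n)\to1$. The same
processes therefore distill work from the dephased states. By (F4), their rate is at
most $w_0$.

\emph{Converse for formation.} Suppose that $\widehat P$ is formed at a rate
$w<u-T\kappa$. Apply Theorem~\ref{thm:form} to the independent levels in the
window, with $E_0=E_n^-$. The resulting operators $\sigma_n$ satisfy
$D(\sigma_n,\rho_n)\to0$. Moreover $M=e^{\beta n(u-w)+o(n)}$, so $k_n/M\to0$. Hence
$\|\sigma_n-\Deph\sigma_n\|_1\to0$. This gives $D(\rho_n,\Deph\rho_n)\to0$, which
contradicts coherence.
\end{proof}

\subsection{Translation-invariant examples}

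Consider a chain with two qubits per site, whose Pauli operators are $X_j,Y_j,Z_j$
and $X'_j,Y'_j,Z'_j$. Number the sites $1,\dots,n$, and put
\begin{equation}\label{eq:ladder}
 H_n=aZ_1+\sum_{j=1}^{n-1}Z_jZ_{j+1}+\sum_{j=1}^n\bigl[(3+Z'_j)X_j+\lambda Z_j\bigr].
\end{equation}
This Hamiltonian comes from the translation-invariant interaction
$h_{\{j\}}=(3+Z_j')X_j+(\lambda+a)Z_j$ and $h_{\{j,j+1\}}=Z_jZ_{j+1}-aZ_{j+1}$.

\begin{theorem}\label{thm:ex}
\begin{enumerate}
\item[(a)] Let $a,\lambda\in\mathbb R$ be algebraically independent over
$\mathbb Q$. Then every state is nonresonant for~\eqref{eq:ladder}. For $0<r<1$,
the product state
\begin{equation}\label{eq:state}
 \rho_n=\bigotimes_{j=1}^n\frac{I+Z_j}2\,\frac{I+rX_j'}2
\end{equation}
has $u=1+\lambda$ and $0<s<\ln2$. For this state and every $0\le\kappa<s$,
\begin{equation}
 \wf(\kappa)=u-T\kappa,\qquad\wdi(\kappa)\le u-T\ln2<u-Ts=\wdi(s).
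\end{equation}
\item[(b)] For Lebesgue-almost every translation-invariant nearest-neighbor
interaction on a qubit chain, Eq.~\eqref{eq:main} holds for every nonstationary
translation-invariant ergodic state.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The $Z'_j$ are conserved. Thus $H_n$ is a direct sum of Ising chains $H_g$,
labeled by their transverse fields $g\in\{2,4\}^n$. By Proposition~\ref{prop:ising}
in Appendix~\ref{app}, the coefficients of any rational relation among the
eigenvalues are constant within each block. Hence the spectrum of $H_n$ is simple,
and removing one level from each block leaves an independent set. If we remove the
least populated level of each block, we lose probability at most $2^{-n}$. This
proves nonresonance.

Since the spectrum is simple, $\Deph$ removes all matrix elements between different
blocks. For the state~\eqref{eq:state}, it changes the expectation of $X'_1$ from
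$r$ to $0$, so the state is coherent. Furthermore, $\Deph\rho_n$ does not depend on
$r$, and so neither does $w_0$. At $r=0$ the entropy rate is $\ln2$ and the energy
density is unchanged. Thus~\eqref{eq:second} gives $w_0\le u-T\ln2$. Now apply
Theorem~\ref{thm:main}.

(b) We use the polynomial argument of Refs.~\cite{KLW,HH}. Fix $n$ and a nonzero
$c\in\mathbb Q^{2^n}$. The product $\prod_\pi\sum_ic_{\pi(i)}E_i$ over all
permutations $\pi$ is symmetric in the eigenvalues of $H_n$. It is therefore a
polynomial in the couplings. If $c$ is not constant, this polynomial is nonzero at
the chain $H_{(2,\dots,2)}$ of Proposition~\ref{prop:ising}. If $c$ is constant, it
is a nonzero multiple of a power of $\tr H_n$. In both cases its zero set has
measure zero. Outside the countable union of these sets, the whole spectrum of every
$H_n$ is independent, and Theorem~\ref{thm:main} applies.
\end{proof}

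The rates in (a) also hold with the exact truncation rule of Ref.~\cite{SFKMNB},
which sums translates of one three-site term. Take that term to be
\begin{equation}
 Z_jZ_{j+1}+(3+Z_j')X_j+\lambda Z_j+a(Z_j-Z_{j+1})+Z_{j-1}-Z_j,
\end{equation}
and sum over $j=1,\dots,n$. The sum commutes with $Z_0$ and $Z_{n+1}$. The product
state lies in the sector where both equal $1$, and there the sum equals $H_n+1-a$.
The primed qubits at sites $0$ and $n+1$ have zero Hamiltonian. The two end sites can
therefore be added or removed with bounded work and no source.

\section{Discussion}\label{sec:disc}

The infinite-dimensional source of Ref.~\cite{SFKMNB} can always be replaced by one
of $e^{ns+o(n)}$ qubits. For nonresonant and coherent states, the exponent $s$ is
optimal. For these states the entropy rate thus has a second operational meaning: it
fixes how large a clock must be before the term $-Ts$ of the free energy can be used
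in both directions.

\paragraph*{The role of the spectrum.}
If all energies are integers, we may take $E_0$ to be an integer. The fractional
parts in Lemma~\ref{lem:transfer} then vanish, and a source with $o(n)$ levels
suffices. The proof in Ref.~\cite{SFKMNB} begins by rounding the spectrum to a grid,
at a small cost in energy range. Our results show that incommensurate levels are
expensive when the cost is measured by dimension. The lower bounds use exact energy
conservation, which is part of the definition of thermal operations. They do not
apply to models that conserve energy only approximately. They do apply to all
Gibbs-sub-preserving maps that commute with time evolution.

\paragraph*{Pure and nearly pure states.}
When $s=0$, subexponentially many qubits suffice. For the ladder, this gives
$\wdi(0)=u$ at $r=1$, whereas $\wdi(0)\le u-T\ln2$ for every $0<r<1$. The reason is
that a pure state can be absorbed into the final state of the source. A mixed state
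cannot, because the source must end in a nearly pure state.

\paragraph*{Limitations and further questions.}
Theorem~\ref{thm:main} holds in every spatial dimension, but we have verified
nonresonance only in one dimension. We have proved the strict inequality $w_0<u-Ts$
only for the ladder. For a generic chain, it depends on how the state is spread over
the exact eigenstates. Finally, our rates concern conversion to and from the
reference state. A direct conversion between two ergodic states can be cheaper, for
example when one is a time translate of the other. It would be interesting to find
the optimal size for such pairs.

\appendix

\section{Rational relations among the levels of the Ising ladder}\label{app}

For $g\in\{2,4\}^n$, let $E_{g,1},\dots,E_{g,2^n}$ be the eigenvalues of
\begin{equation}
 H_g(a,\lambda)=aZ_1+\sum_{j=1}^{n-1}Z_jZ_{j+1}+\sum_{j=1}^n(g_jX_j+\lambda Z_j).
\end{equation}

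\begin{proposition}\label{prop:ising}
Let $a,\lambda\in\mathbb R$ be algebraically independent over $\mathbb Q$. If
$\sum_{g,i}c_{g,i}E_{g,i}=0$ with rational $c_{g,i}$, then $c_{g,i}$ does not depend
on $i$.
\end{proposition}

\begin{proof}
\emph{Free fermions at $\lambda=0$.} We use the Jordan--Wigner
method~\cite{LSM}, and treat $a>0$ as a variable. With the convention $Z_0=I$, put
\begin{equation}
 \phi_m=Z_m\prod_{i>m}X_i\quad(0\le m\le n),\qquad
 \chi_j=-Y_j\prod_{i>j}X_i\quad(1\le j\le n).
\end{equation}
These are anticommuting Hermitian involutions, with
$\mathrm i\phi_{j-1}\chi_j=Z_{j-1}Z_j$ and $\mathrm i\phi_j\chi_j=-X_j$. Hence
$H_g(a,0)=\mathrm i\sum_{j,m}B_{jm}\phi_m\chi_j$. The nonzero entries of the
$n\times(n+1)$ matrix $B$ are $B_{1,0}=a$, $B_{j,j-1}=1$ for $j\ge2$, and
$B_{jj}=-g_j$.

Put $b=a^2$. The matrix $Q_g(b)=BB^{\mathsf T}$ is tridiagonal, with diagonal
$(b+g_1^2,1+g_2^2,\dots,1+g_n^2)$ and off-diagonal entries $-g_1,\dots,-g_{n-1}$.
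These entries define a real symmetric matrix for every real $b$. Since the
off-diagonal entries are nonzero, its eigenvalues $z_{g,1}(b),\dots,z_{g,n}(b)$ are
simple. They are therefore real-analytic on all of $\mathbb R$. We drop $g$ from the
notation when it is fixed. The real unit eigenvectors $u_l$ satisfy
$dz_l/db=u_l(1)^2>0$.

For $a>0$, all $z_l$ are positive. Put $v_l=z_l^{-1/2}B^{\mathsf T}u_l$. Then
\begin{equation}
 H_g(a,0)=\sum_l\sqrt{z_l}\,N_l,\qquad
 N_l=\mathrm i\Bigl(\sum_mv_l(m)\phi_m\Bigr)\Bigl(\sum_ju_l(j)\chi_j\Bigr).
\end{equation}
The $N_l$ are commuting involutions. For $A\subset\{1,\dots,n\}$, write
$N_A=\prod_{l\in A}N_l$. A nonempty product of an even number of distinct
anticommuting involutions is traceless. So the joint eigenspaces are
one-dimensional, with projectors $2^{-n}\sum_A\tau_AN_A$, where
$\tau\in\{\pm1\}^n$ and $\tau_A=\prod_{l\in A}\tau_l$.

\emph{First order in $\lambda$.} We have
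$Z_r=\prod_{j\le r}\mathrm i\phi_{j-1}\chi_j$. Complete the $v_l$ to an orthonormal
basis, and expand this product in the rotated operators. The trace of $N_AZ_r$
vanishes unless $|A|=r$. In that case,
\begin{equation}
 2^{-n}\tr[N_AZ_r]=\det\bigl(v_l(j-1)\bigr)\det\bigl(u_l(j)\bigr),
\end{equation}
with rows $j=1,\dots,r$ and columns $l\in A$. Since $B$ is bidiagonal, the first
determinant is the second one times $a\prod_{l\in A}z_l^{-1/2}$. The three-term
recurrence gives $u_l(j)=u_l(1)P_{j-1}(z_l)$, where the polynomial $P_{j-1}$ has
degree $j-1$ and leading coefficient $\prod_{i<j}(-g_i)^{-1}$. So the second
determinant is of Vandermonde type, and its square is
\begin{equation}
 f_{g,A}(b)=C_{g,r}\prod_{l\in A}\frac{dz_l}{db}\prod_{l<l'\in A}(z_l-z_{l'})^2>0,
\end{equation}
with a constant $C_{g,r}>0$. The expectation of $\sum_rZ_r$ in the eigenstate $\tau$
is therefore
\begin{equation}\label{eq:first}
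 a\sum_{A\ne\emptyset}\tau_A\,f_{g,A}(b)\prod_{l\in A}z_{g,l}(b)^{-1/2}.
\end{equation}

\emph{Independence of the square roots.} Let $\mathbb F$ be the field generated over
$\mathbb R(b)$ by all the functions $z_{g,l}$. Its elements are quotients of
real-analytic functions on $\mathbb R$. It is a splitting field, hence a Galois
extension of $\mathbb R(b)$. It contains each $f_{g,A}$, by implicit differentiation.

Write $\det(z-Q_g(b))=p(z)-bq(z)$. Here $p$ and $q$ are the characteristic
polynomials of $Q_g(0)$ and of its submatrix without the first row and column. They
are coprime by the three-term recurrence. Thus $p-bq$ is irreducible in
$\mathbb R[z,b]$, and hence over $\mathbb R(b)$. For each $g$, the Galois group
therefore permutes $z_{g,1},\dots,z_{g,n}$ transitively.

The Cauchy--Binet formula gives
\begin{equation}
 \prod_lz_{g,l}(b)=(1+b\,\Sigma_g)\prod_jg_j^2,\qquad
 \Sigma_g=\sum_{r=1}^n\prod_{j\le r}g_j^{-2}.
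\end{equation}
The base-four expansion of $\Sigma_g$ determines $g$. Hence exactly one of all the
functions $z_{g',l}$ vanishes at $b=-1/\Sigma_g$. It has $g'=g$, and its zero is
simple.

Suppose that the product of the $z_{g,l}$ over a nonempty set of index pairs were a
square in $\mathbb F$. Pick one factor $z_{g,l}$, and apply an automorphism that
sends it to the root vanishing at $-1/\Sigma_g$. The image of the product is a square
with a simple zero, which is impossible. By Kummer theory~\cite[Ch.~VI, \S8]{Lang},
the products of the $z_{g,l}^{-1/2}$ over different sets of index pairs are linearly
independent over $\mathbb F$, as functions on any open interval of positive $b$.

\emph{Conclusion.} In particular, the functions $\sum_l\tau_l\sqrt{z_{g,l}}$ are
distinct for distinct $\tau$. Choose $a_0>0$ such that every $H_g(a_0,0)$ has simple
spectrum. Near $(a_0,0)$, the eigenvalues are analytic functions
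$E_{g,\tau}(a,\lambda)$.

Given the relation $c$, take the product of
$\sum_{g,\tau}c_{g,\pi_g(\tau)}E_{g,\tau}$ over all families of bijections
$\pi_g:\{\pm1\}^n\to\{1,\dots,2^n\}$. This product is symmetric in the eigenvalues of
each block, so it belongs to $\mathbb Q[a,\lambda]$. It vanishes at an algebraically
independent point and is therefore zero. Hence one of its analytic factors vanishes
identically near $(a_0,0)$. Differentiate that factor at $\lambda=0$ and
use~\eqref{eq:first}:
\begin{equation}
 \sum_g\sum_{A\ne\emptyset}\Bigl(\sum_\tau c_{g,\pi_g(\tau)}\tau_A\Bigr)
 f_{g,A}\prod_{l\in A}z_{g,l}^{-1/2}=0.
\end{equation}
By linear independence, every sum in parentheses is zero. These sums are the
nonconstant Fourier coefficients of the function $\tau\mapsto c_{g,\pi_g(\tau)}$ on
$\{\pm1\}^n$. That function is therefore constant.
\end{proof}

\end{document}
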